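\documentclass{IEEEtran}

\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\def\diag{\mathop{\mathrm{diag}}\nolimits}
\def\Ker{\mathop{\mathrm{Ker}}\nolimits}
\def\Ran{\mathop{\mathrm{Ran}}\nolimits}
\def\rank{\mathop{\mathrm{rank}}\nolimits}
\def\re{\mathop{\mathrm{Re}}\nolimits}

\begin{document}

\title{Minimal interconnection ranks in consensus-based observer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a consensus-based observer network, node $i$ corrects its estimate using
the sum of its disagreements with its neighbours, multiplied by a matrix
$H_i$. We determine how many rows these matrices need, and how much is lost
by making them identical. The plant is linear and continuous-time, and the
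network is a fixed digraph each of whose source components detects the
plant. If the matrices may differ, the least number of rows of $H_i$ is the
largest geometric multiplicity $d_i$ of a mode which node $i$ cannot detect.
All nodes attain this bound simultaneously, with constant gains and no
additional states. If the matrices are identical, the least number of rows
is given by a maximum over partitions of the nodes. We attain it with
dynamic local gains, and with constant gains when the plant is neutrally
stable. It lies between $\max_i d_i$ and $2\max_i d_i$, and both bounds are
sharp.
\end{abstract}

\section{Introduction}

A network of interconnected observers can reconstruct the state of a plant
which none of its nodes can detect alone. In the networks studied by
Ugrinovskii~\cite{U13}, node $i$ does not receive the estimates $\hat x_j$
of its neighbours, but only the signals $H_i\hat x_j$, and it uses only
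their sum. The number of rows of $H_i$ is thus the number of scalar signals
carried by each link into the node. The analysis in~\cite{U13} takes all the
matrices $H_i$ to be equal. This is convenient, since one protocol then
serves the whole network, and it is motivated there by an example in which
nothing appears to be lost. Here we ask whether something is lost, and how
much.

When whole estimates may be transmitted, the solvability of the estimation
problem is well understood: each source component of the graph must detect
the plant~\cite{PM,MS,WM}. In continuous time, constant gains are
enough~\cite{KSC,HTWS}, and the rank of the coupling at a node can be reduced
to the dimension of its undetectable subspace~\cite{LS1},
\cite[Sec.~4.1]{LS2}. The discrete-time estimators in~\cite{YMI} use
additional states and, under a spectral condition on the graph, exchange as
many signals as the rank of a centralized observer gain. That rank is at
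least the largest geometric multiplicity of an unstable eigenvalue of the
plant. Detectability with given nonidentical matrices is considered
in~\cite{U14}. None of these papers determines the least possible ranks.

Our first result does so for node-dependent matrices. Let $d_i$ be the
largest geometric multiplicity of a mode that is undetectable at node $i$.
This node would need $d_i$ signals even if all its neighbours knew the state
exactly. We show that, on every digraph on which the problem is solvable,
$d_i$ signals are also enough, with constant gains and no additional states
(Theorem~\ref{T1}). The number $d_i$ never exceeds either of the two
quantities mentioned above, and it can equal one when both are arbitrarily
large.

Our second result concerns a common matrix $H$. For graphs with a spanning
tree, we give a formula for the least number of rows for which the network
is detectable in the sense of~\cite{U13} (Theorem~\ref{T3}). For arbitrary
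digraphs, it leads to the least number of rows for which the network can be
made convergent with dynamic local gains, or with constant gains if the
plant is neutrally stable (Theorem~\ref{T4}). A common matrix may need twice
as many rows as the largest $d_i$, and never needs more. The factor of two
occurs in the motivating example of~\cite{U13}. On the other hand,
arbitrarily small differences between the matrices remove the loss, provided
the gains may be large (Theorem~\ref{T2}).

Several ingredients come from earlier work. Rank obstructions like our bound
$d_i$ are familiar in decentralized control, and are interpreted as cut
bounds in~\cite{PS}. Strong coupling and the resulting averaged dynamics are
used in~\cite{KSC,LS1}. The new step in Theorem~\ref{T2} is to let small
differences between the $H_i$ feed the common estimation error back into
these averaged dynamics. The partition expression in Theorem~\ref{T3} is
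known in information theory as the minimum rate of communication for
omniscience~\cite{CN,Ding}, and is related to the Dilworth truncation of a
family of subspaces~\cite{Lov}. Our construction for a single eigenvalue
follows the solution of the linear data exchange problem~\cite{Mil}. What we
add is that this quantity governs common interconnection matrices. Finally,
fixed modes are used in Theorem~\ref{T4} in the manner of~\cite{PM,WM}.

Section~\ref{Formulation} states the problem, and Section~\ref{main}
contains the results and their proofs. Examples follow in
Section~\ref{example}, and Section~\ref{Concl} concludes.

\paragraph*{Notation}
A prime denotes the transpose and an asterisk the conjugate transpose.
$\Ker$ and $\Ran$ denote the null-space and the range. Real subspaces are
complexified whenever eigenvectors are discussed. `Almost every' refers to
Lebesgue measure. We will often use the fact that a nonzero polynomial with
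complex coefficients is nonzero at almost every real point.

\section{The problem formulation}\label{Formulation}

\subsection{Graph theory}\label{graph}

Let $\mathbf{G}$ be a digraph without self-loops on
$\mathbf{V}=\{1,\ldots,N\}$, $N\ge2$. The set of nodes which transmit to
node $i$ is $\mathbf{V}_i$. The Laplacian $\mathcal{L}$ acts on tuples of
vectors by
\[
(\mathcal{L}z)_i=\sum_{j}\mathcal{L}_{ij}z_j
=\sum_{j\in\mathbf{V}_i}(z_i-z_j).
\]
If $\mathbf{G}$ has a spanning tree, then zero is a simple eigenvalue of
$\mathcal{L}$, and $\mathcal{L}z=0$ means that all $z_i$ are
equal~\cite{RB}.

By a \emph{component} we mean the vertex set $S$ of a strongly connected
component of $\mathbf{G}$. It is a \emph{source} if no edge enters it. Let
$\mathcal{L}_S$ be the corresponding principal submatrix of $\mathcal{L}$.
The Laplacian of the subgraph induced by $S$ has a positive left null vector
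$(w_i)_{i\in S}$. With these weights,
\begin{align}
Q_S(z)&\triangleq\re\sum_{i\in S}w_i z_i^*(\mathcal{L}_Sz)_i\nonumber\\
&=\frac12\sum_{i\in S}\sum_{j\in\mathbf{V}_i\cap S}w_i\|z_i-z_j\|^2
\nonumber\\
&\quad+\sum_{i\in S}w_i|\mathbf{V}_i\setminus S|\,\|z_i\|^2 .\label{Q}
\end{align}
Thus $Q_S\ge0$. If $S$ is a source, $Q_S(z)=0$ exactly when all $z_i$ are
equal. Otherwise, $Q_S(z)=0$ only for $z=0$.

\subsection{Motivating example: the SLAM network revisited}\label{SLAM}

In~\cite[Sec.~II-B]{U13}, two robots estimate their planar positions and that
of a landmark. The state matrix is $A=0_{6\times6}$ and, in $2\times2$
blocks, the measurement matrices are
\[
C_1=\begin{bmatrix}-I&0&I\\ I&0&0\end{bmatrix},\qquad
C_2=\begin{bmatrix}0&-I&I\\ 0&I&0\end{bmatrix}.
\]
Each robot lacks the position of the other, and obtains it through
$H_1=[0~I~0]$ and $H_2=[I~0~0]$, respectively.

It is stated in~\cite{U13} that both matrices can be replaced by
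$H=H_1+H_2$. However, for any $a\in\mathbf{R}^2$ the estimation errors
$e_1=(0,a,0)$, $e_2=(a,0,0)$ satisfy
\[
C_1e_1=0,\qquad C_2e_2=0,\qquad H(e_1-e_2)=0.
\]
No gains can remove these errors. More generally, the errors $e_1=(0,a,0)$,
$e_2=(b,0,0)$ show that a common matrix must be injective on the
four-dimensional space of vectors $(-b,a,0)$. Hence identical matrices need
four rows here, while different ones need two.

\subsection{The minimal rank problem}

Consider the plant $\dot x=Ax$, $x\in\mathbf{R}^n$, the measurements
$y_i=C_ix$, and the filters of~\cite{U13},
\begin{equation}
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)
+K_iH_i\sum_{j\in\mathbf{V}_i}(\hat x_j-\hat x_i).\label{filter}
\end{equation}
All matrices are real. The errors $e_i=x-\hat x_i$ obey
\begin{equation}
\dot e_i=(A-L_iC_i)e_i-K_iH_i(\mathcal{L}e)_i.\label{error}
\end{equation}
We say that $H_1,\ldots,H_N$ \emph{admit constant gains} if (\ref{error}) is
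asymptotically stable for some $L_i$, $K_i$.

More generally, the two correction terms in (\ref{filter}) may be replaced
by the output of a finite-dimensional linear time-invariant compensator at
node $i$, driven by the same signals $C_ie_i$ and $H_i(\mathcal{L}e)_i$. The
matrices \emph{admit dynamic gains} if the error system, including the
compensator states, can be made asymptotically stable in this way. Constant
gains are a special case. The problem is to find the least numbers of rows
of matrices which admit gains, with and without the constraint
$H_1=\cdots=H_N$.

Let $\mathcal{C}_i$ be the undetectable subspace of $(C_i,A)$, and let
$\mathcal{O}_G$ be the unobservable subspace of $(G,A)$. Let $\Lambda$ be the
set of eigenvalues of $A$ with $\re\lambda\ge0$, assumed nonempty. For
$\lambda\in\Lambda$ and nonempty $T\subseteq\mathbf{V}$, put
\begin{align*}
\mathcal{E}_\lambda(T)&=\{v\in\mathbf{C}^n: Av=\lambda v,\
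C_iv=0\ \ \forall i\in T\},\\
d_\lambda(T)&=\dim\mathcal{E}_\lambda(T).
\end{align*}
Writing $i$ for $\{i\}$, define
\[
d_i=\max_{\lambda\in\Lambda}d_\lambda(i),\qquad d=\max_i d_i.
\]
The spaces $\mathcal{E}_\lambda(i)$ are the eigenspaces of $A$ in
$\mathcal{C}_i$. Every nonzero invariant subspace contains an eigenvector.
Therefore $\mathcal{O}_G\cap\mathcal{C}_i=\{0\}$ if and only if $G$ is
injective on every $\mathcal{E}_\lambda(i)$. For the same reason, the
condition
\begin{equation}
\bigcap_{i\in S}\mathcal{C}_i=\{0\}\quad\text{for every source }S
\label{joint}
\end{equation}
means that $d_\lambda(S)=0$ for all sources $S$ and all $\lambda\in\Lambda$.

\section{The Main Results}\label{main}

\subsection{Necessary conditions and a reduction}

We begin with two obstructions which no compensator can overcome.

\begin{lemma}\label{nec}
Suppose $H_1,\ldots,H_N$ admit dynamic gains. Then:
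\begin{enumerate}[(i)]
\item If $S$ is a source, $\lambda\in\Lambda$, and
$v\in\prod_{i\in S}\mathcal{E}_\lambda(i)$ satisfies
$H_i(\mathcal{L}_Sv)_i=0$ for all $i\in S$, then $v=0$. In particular,
(\ref{joint}) holds.
\item $\rank H_i\ge d_i$ for all $i$.
\end{enumerate}
\end{lemma}

\emph{Proof: }
(i) The nodes of $S$ form an autonomous subsystem of the error system. A
nonzero $v$, supplemented with zero compensator states, would be an
eigenvector of this subsystem with the eigenvalue $\lambda$. Taking all $v_i$
equal gives (\ref{joint}).

(ii) Let $\eta_i$ consist of $e_i$ and the compensator state at node $i$.
Then $\dot\eta_i=R_i\eta_i+G_iH_i(\mathcal{L}e)_i$ for some matrices $R_i$,
$G_i$. Here $\Ker(R_i-\lambda I)$ contains all vectors $(v,0)$ with
$v\in\mathcal{E}_\lambda(i)$. Let $\mathcal{A}$ be the state matrix of the
whole error system. The rows of $\mathcal{A}-\lambda I$ which belong to node
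$i$ have rank at most $\dim\eta_i-d_\lambda(i)+\rank H_i$. Since
$\mathcal{A}-\lambda I$ is nonsingular, $\rank H_i\ge d_\lambda(i)$.
\hfill$\Box$

In the constructions below we fix $L_i$ so that $A-L_iC_i$ induces a Hurwitz
map on $\mathbf{R}^n/\mathcal{C}_i$. This is possible because the pair
induced by $(C_i,A)$ on the quotient is detectable.

\begin{lemma}\label{red}
Suppose $\Ran K_i\subseteq\mathcal{C}_i$ for all $i$. For each component
$S$, define $\mathcal{A}_S$ on $\mathcal{X}_S=\prod_{i\in S}\mathcal{C}_i$ by
\[
(\mathcal{A}_Se)_i=Ae_i-K_iH_i(\mathcal{L}_Se)_i.
\]
Every eigenvalue of (\ref{error}) with nonnegative real part is an
eigenvalue of some $\mathcal{A}_S$. This also holds for complex $K_i$.
\end{lemma}

\emph{Proof: }
The subspace $\prod_{i=1}^N\mathcal{C}_i$ is invariant for (\ref{error}),
and the map induced on the quotient is Hurwitz. On this subspace $C_ie_i=0$.
A topological ordering of the components makes the restriction block
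triangular, with diagonal blocks $\mathcal{A}_S$.
\hfill$\Box$

\subsection{Node-dependent interconnection matrices}

The first main result states that the local bounds of Lemma~\ref{nec} can
all be attained at once.

\begin{theorem}\label{T1}
For any digraph $\mathbf{G}$ and integers $r_1,\ldots,r_N\ge0$, the
following statements are equivalent:
\begin{enumerate}[(i)]
\item some matrices $H_i\in\mathbf{R}^{r_i\times n}$ admit constant gains;
\item some matrices $H_i\in\mathbf{R}^{r_i\times n}$ admit dynamic gains;
\item condition (\ref{joint}) holds, and $r_i\ge d_i$ for all $i$.
\end{enumerate}
\end{theorem}

We derive it from a more precise statement. Let $H^{[k]}$ denote the first
$k$ rows of a matrix $H$, with $\mathcal{O}_{H^{[0]}}=\mathbf{R}^n$.

\begin{theorem}\label{T2}
Suppose (\ref{joint}) holds. Let $H\in\mathbf{R}^{r\times n}$ and
$0\le r_i\le r$ satisfy
\begin{equation}
\mathcal{O}_{H^{[r_i]}}\cap\mathcal{C}_i=\{0\},\qquad i=1,\ldots,N.
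\label{local}
\end{equation}
Then there are matrices $L_i$, $B_i$, $F_i$ such that (\ref{error}), with
\begin{equation}
H_i=H^{[r_i]}+\gamma^{-1}F_i,\qquad K_i=\gamma B_i,\label{design}
\end{equation}
is asymptotically stable for all sufficiently large $\gamma$.
\end{theorem}

The proof compares the network with a fictitious one in which every node can
also feed back its own error $He_i$. Under strong coupling, only a weighted
sum of these additional inputs matters. By (\ref{joint}), this sum can be
expressed through the disagreements, which are available to the nodes. The
comparison rests on the following lemma.

\begin{lemma}\label{hg}
Let $X$, $X_0$, $P$ be linear maps of a finite-dimensional space. Suppose
that:
\begin{enumerate}[(a)]
\item the nonzero eigenvalues of $P$ have positive real parts, and its zero
eigenvalue, if present, is semisimple;
\item $\Ran(X-X_0)\subseteq\Ran P$;
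\item for some $\alpha>0$ and all $\gamma\ge0$, the eigenvalues of
$X_0-\gamma P$ have real parts at most $-\alpha$.
\end{enumerate}
Then $X-\gamma P$ is Hurwitz for all sufficiently large $\gamma$.
\end{lemma}

\emph{Proof: }
Let $\Pi$ be the projection onto $\Ker P$ along $\Ran P$. Apply the
first-order perturbation formula for a semisimple
eigenvalue~\cite[Sec.~II.2.3]{Kato} to $P-\gamma^{-1}X$. It shows that, as
$\gamma\to\infty$, $\dim\Ker P$ eigenvalues of $X-\gamma P$ converge to the
eigenvalues of $\Pi X|_{\Ker P}$, counted with multiplicity. By (a), the real
parts of the others tend to $-\infty$. The same holds with $X_0$ in place of
$X$, so $\Pi X_0|_{\Ker P}$ is Hurwitz by (c). Finally, $\Pi X=\Pi X_0$ by
(b).
\hfill$\Box$

\emph{Proof of Theorem~\ref{T2}: }
\emph{Step 1: the local gains.} Let $h_1,\ldots,h_r$ be the rows of $H$. The
subspaces $\mathcal{C}_i^k=\mathcal{C}_i\cap\mathcal{O}_{H^{[k]}}$ are
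$A$-invariant, and they decrease from $\mathcal{C}_i^0=\mathcal{C}_i$ to
$\mathcal{C}_i^{r_i}=\{0\}$. Choose complements
\[
\mathcal{C}_i^{k-1}=\mathcal{X}_{ik}\oplus\mathcal{C}_i^k .
\]
We refer to $k$ as the \emph{level}, and call $(i,k)$ \emph{active} if
$\mathcal{X}_{ik}\ne\{0\}$. An active pair has $k\le r_i$. In the
decomposition $\mathcal{C}_i=\bigoplus_k\mathcal{X}_{ik}$, the map $A$ is
block lower triangular, with diagonal blocks $A_{ik}$. Also,
\begin{equation}
h_k\mathcal{X}_{il}=\{0\}\quad\text{for } l>k.\label{tri}
\end{equation}

Let $(i,k)$ be active, and put $\nu=\dim\mathcal{X}_{ik}$. The unobservable
subspace of $(h_k,A)$ within $\mathcal{C}_i^{k-1}$ is $\mathcal{C}_i^k$, so
$(h_k,A_{ik})$ is observable on $\mathcal{X}_{ik}$. Hence
$b\mapsto h_k\,\mathrm{adj}(sI-A_{ik})\,b$ is a bijection from
$\mathcal{X}_{ik}$ onto the real polynomials of degree less than $\nu$. Let
$b_{ik}$ be the preimage of $(s+1)^{\nu-1}$. Then $h_kb_{ik}=1$.

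Split $\mathcal{X}_{ik}$ into the span of $b_{ik}$ and
$\mathcal{X}_{ik}\cap\Ker h_k$. By the cofactor formula, the diagonal block
of $A_{ik}$ on the second summand has the characteristic polynomial
$(s+1)^{\nu-1}$. Give that summand an inner product in which the symmetric
part of this block is negative definite. Extend it by making $b_{ik}$ a unit
vector orthogonal to the summand. Then $\langle\xi,b_{ik}\rangle=h_k\xi$.
Completing the square gives $\alpha,\beta>0$ such that
\begin{equation}
\langle\xi,(A_{ik}-\beta b_{ik}h_k)\xi\rangle
\le-\alpha\langle\xi,\xi\rangle\quad\forall\xi\in\mathcal{X}_{ik}.
\label{diss}
\end{equation}
This inequality persists if $\beta$ increases or $\alpha$ decreases, so we
take the same $\alpha,\beta$ for all active pairs. Let the $k$th column of
$B_i\in\mathbf{R}^{n\times r_i}$ be $b_{ik}$ if $(i,k)$ is active, and zero
otherwise. The rows $f_{ik}$ of $F_i$ are chosen in Step~3.

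By Lemma~\ref{red}, it suffices to treat one component $S$. Let
$\mathcal{U}$ be the space of real arrays $(u_{ik})$ indexed by the active
pairs with $i\in S$. Define $B:\mathcal{U}\to\mathcal{X}_S$ and
$\Sigma,\Phi,Z:\mathcal{X}_S\to\mathcal{U}$ by
\begin{align*}
(Bu)_i&=\textstyle\sum_k b_{ik}u_{ik}, &
(\Sigma e)_{ik}&=h_k(\mathcal{L}_Se)_i,\\
(\Phi e)_{ik}&=f_{ik}(\mathcal{L}_Se)_i, &
(Ze)_{ik}&=h_ke_i .
\end{align*}
Let $\bar A_S$ act as $A$ on each factor of $\mathcal{X}_S$, and put
\[
X=\bar A_S-B\Phi,\quad X_0=\bar A_S-\beta BZ,\quad P=B\Sigma.
\]
Under (\ref{design}), $\mathcal{A}_S=X-\gamma P$. We verify the conditions
of Lemma~\ref{hg}.

\emph{Step 2: condition (a).} Let $S_k$ be the set of $i\in S$ for which
$(i,k)$ is active. Call level $k$ \emph{critical} if $S$ is a source and
$S_k=S$. By (\ref{tri}) and $h_kb_{ik}=1$, the matrix $\Sigma B$ is block
lower triangular with respect to the levels. Its $k$th diagonal block $M_k$
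is the principal submatrix of $\mathcal{L}$ indexed by $S_k$.

Suppose $M_kz=\mu z$, $z\ne0$, and extend $z$ by zeros to $S$. Then
$Q_S(z)=(\re\mu)\sum_iw_i|z_i|^2$. By (\ref{Q}), $\re\mu>0$ unless $k$ is
critical and all $z_i$ are equal. At a critical level $M_k=\mathcal{L}_S$,
whose zero eigenvalue is simple. Thus $\Sigma B$ has one zero eigenvalue for
each critical level, and its other eigenvalues have positive real parts. The
number of the latter equals the dimension of
\[
\mathcal{U}_0=\Big\{u\in\mathcal{U}:\sum_{i\in S}w_iu_{ik}=0
\text{ for all critical }k\Big\}.
\]
Hence $\rank\Sigma\ge\dim\mathcal{U}_0$. On the other hand,
$\Ran\Sigma\subseteq\mathcal{U}_0$, because $w'\mathcal{L}_S=0$ when $S$ is a
source. Therefore
\begin{equation}
\Ran\Sigma=\mathcal{U}_0.\label{range}
\end{equation}
The maps $P=B\Sigma$ and $\Sigma B$ have the same nonzero eigenvalues, with
multiplicities. There are $\dim\mathcal{U}_0$ of them, and
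$\rank P\le\dim\mathcal{U}_0$. So a zero eigenvalue of $P$ is semisimple,
and (a) holds.

\emph{Step 3: condition (b).} For $i\in S$, put $f_{ik}=0$ if $k$ is not
critical. If $k$ is critical, then $S$ is a source. A vector
$e\in\mathcal{X}_S$ with $\mathcal{L}_Se=0$ then has equal entries, which lie
in $\bigcap_{i\in S}\mathcal{C}_i=\{0\}$. Thus $e\mapsto\mathcal{L}_Se$ is
injective on $\mathcal{X}_S$, and every linear functional on $\mathcal{X}_S$
factors through this map. As $w_i>0$, we can choose the rows $f_{ik}$ so
that
\[
\sum_{i\in S}w_if_{ik}(\mathcal{L}_Se)_i=\beta\sum_{i\in S}w_ih_ke_i
\quad\forall e\in\mathcal{X}_S.
\]
This says that $\Ran(\Phi-\beta Z)\subseteq\mathcal{U}_0$. By (\ref{range}),
$\Ran(X-X_0)\subseteq B\,\mathcal{U}_0=\Ran P$.

\emph{Step 4: condition (c).} By (\ref{tri}), $X_0-\gamma P$ is block lower
triangular with respect to the levels. Its $k$th diagonal block $D_k$ acts on
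$\prod_{i\in S_k}\mathcal{X}_{ik}$ by
\[
(D_k\xi)_i=(A_{ik}-\beta b_{ik}h_k)\xi_i
-\gamma b_{ik}\sum_{j\in S_k}\mathcal{L}_{ij}h_k\xi_j .
\]
Put $z_i=h_k\xi_i$ on $S_k$ and $z_i=0$ on $S\setminus S_k$. By
(\ref{diss}),
\[
\sum_{i\in S_k}w_i\langle\xi_i,(D_k\xi)_i\rangle
\le-\alpha\sum_{i\in S_k}w_i\langle\xi_i,\xi_i\rangle-\gamma Q_S(z).
\]
Since $Q_S\ge0$, this proves (c). By Lemma~\ref{hg}, every $\mathcal{A}_S$ is
Hurwitz for large $\gamma$.
\hfill$\Box$

\emph{Proof of Theorem~\ref{T1}: }
Clearly (i) implies (ii), and (ii) implies (iii) by Lemma~\ref{nec}. Assume
(iii), and let $r=\max_ir_i$. Since $r_i\ge d_\lambda(i)$, almost every
$H\in\mathbf{R}^{r\times n}$ is such that $H^{[r_i]}$ is injective on
$\mathcal{E}_\lambda(i)$ for all $i$ and $\lambda\in\Lambda$. Such a matrix
satisfies (\ref{local}), and Theorem~\ref{T2} gives (i).
\hfill$\Box$

\begin{remark}\label{rate}
A decay rate $\sigma>0$ is obtained by applying Theorem~\ref{T1} to
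$A+\sigma I$. In particular, suppose the plant is observable from the joint
measurements of each source, and
$r_i\ge\dim(\Ker(A-\lambda I)\cap\Ker C_i)$ for every $i$ and every
eigenvalue $\lambda$. Then any decay rate can be achieved with constant
gains.
\end{remark}

Theorem~2 of~\cite{U13} asserts that, on a graph with a spanning tree, a
common matrix $H$ makes the network detectable if
\begin{equation}
\bigcap_{i=1}^N\mathcal{C}_i=\{0\},\qquad
\mathcal{O}_H\cap\mathcal{C}_i=\{0\}\quad\forall i.\label{old}
\end{equation}
The matrix $H=H_1+H_2$ of Section~\ref{SLAM} satisfies (\ref{old}), so this
assertion needs a further hypothesis, such as the observability of $(H,A)$
assumed in~\cite[Corollary~1]{U13}. Nevertheless, Theorem~\ref{T2} with
$r_i=r$ shows that on strongly connected graphs (\ref{old}) is sufficient up
to a perturbation, even for convergence.

\begin{corollary}\label{near}
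If $\mathbf{G}$ is strongly connected and (\ref{old}) holds, then there are
matrices $H_1,\ldots,H_N$, arbitrarily close to $H$, which admit constant
gains.
\end{corollary}

\subsection{Identical matrices over graphs spanned by trees}

Now let $H_i=H$ for all $i$. Following~\cite{U13}, put $\bar A=I_N\otimes A$,
$\bar C=\diag[C_1,\ldots,C_N]$ and $\bar H=\mathcal{L}\otimes H$. For
$S\subseteq\mathbf{V}$ with $|S|\ge2$, define
\begin{equation}
\rho(S)=\max_{\lambda\in\Lambda}\ \max_{\pi}
\left\lceil\frac{\sum_{T\in\pi}d_\lambda(T)}{|\pi|-1}\right\rceil,
\label{rho}
\end{equation}
where $\pi$ ranges over the partitions of $S$ into at least two nonempty
sets. Put $\rho(S)=0$ if $|S|=1$.

\begin{theorem}\label{T3}
Suppose $\mathbf{G}$ has a spanning tree and
$\bigcap_{i=1}^N\mathcal{C}_i=\{0\}$. There is a matrix
$H\in\mathbf{R}^{r\times n}$ for which $([\bar C',\bar H']',\bar A)$ is
detectable if and only if $r\ge\rho(\mathbf{V})$. In that case, almost every
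$H\in\mathbf{R}^{r\times n}$ has this property.
\end{theorem}

The proof treats one eigenvalue at a time. We say that $H$ \emph{separates}
$(S,\lambda)$ if the only $v\in\prod_{i\in S}\mathcal{E}_\lambda(i)$ for which
all the vectors $Hv_i$ coincide is $v=0$.

\begin{lemma}\label{sep}
Let $S\subseteq\mathbf{V}$ be nonempty, $\lambda\in\Lambda$, and
$d_\lambda(S)=0$. Some $H\in\mathbf{R}^{r\times n}$ separates $(S,\lambda)$
if and only if
\begin{equation}
\sum_{T\in\pi}d_\lambda(T)\le(|\pi|-1)\,r\label{part}
\end{equation}
for every partition $\pi$ of $S$. In that case, almost every $H$ does.
\end{lemma}

We will use Rado's theorem~\cite{Rado} in the following
form~\cite[Ch.~41]{Sch}. Let $\mathcal{R}_1,\ldots,\mathcal{R}_r$ be
subspaces of a finite-dimensional vector space. The largest dimension spanned
by vectors $g_k\in\mathcal{R}_k$, $k=1,\ldots,r$, equals
\begin{equation}
\min_{J\subseteq\{1,\ldots,r\}}
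\Big(\dim\sum_{k\in J}\mathcal{R}_k+r-|J|\Big).\label{rado}
\end{equation}

\emph{Proof of Lemma~\ref{sep}: }
Suppose $H$ separates $(S,\lambda)$, and let $\pi=\{T_1,\ldots,T_q\}$. Given
$u_t\in\mathcal{E}_\lambda(T_t)$, put $v_i=u_t$ for $i\in T_t$. The
definition of separation shows that
\[
(u_1,\ldots,u_q)\mapsto\big(H(u_2-u_1),\ldots,H(u_q-u_1)\big)
\]
is injective on $\prod_t\mathcal{E}_\lambda(T_t)$. Comparing dimensions gives
(\ref{part}).

Conversely, assume (\ref{part}). We first divide the $r$ rows among the
nodes. For nonempty $T\subseteq S$, put $\varphi(T)=r-d_\lambda(T)$. Then
$\varphi(S)=r$. For $T\ne S$, the partition $\{T,S\setminus T\}$ gives
$\varphi(T)\ge0$. If $T\cap U\ne\emptyset$, then
\begin{align*}
\mathcal{E}_\lambda(T)\cap\mathcal{E}_\lambda(U)
&=\mathcal{E}_\lambda(T\cup U),\\
\mathcal{E}_\lambda(T)+\mathcal{E}_\lambda(U)
&\subseteq\mathcal{E}_\lambda(T\cap U),
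\end{align*}
and so $\varphi(T)+\varphi(U)\ge\varphi(T\cup U)+\varphi(T\cap U)$.

Choose nonnegative integers $m_i$, $i\in S$, with the largest possible sum
subject to
\[
m(T)\triangleq\sum_{i\in T}m_i\le\varphi(T)
\quad\text{for all nonempty }T\subseteq S.
\]
Call $T$ \emph{tight} if equality holds. Every $i$ belongs to a tight set,
since otherwise $m_i$ could be increased. If tight sets $T$ and $U$
intersect, then
\begin{align*}
m(T\cup U)+m(T\cap U)&=\varphi(T)+\varphi(U)\\
&\ge\varphi(T\cup U)+\varphi(T\cap U),
\end{align*}
so $T\cup U$ is tight. The maximal tight sets therefore form a partition
$\pi$ of $S$. By (\ref{part}),
$m(S)=|\pi|r-\sum_{T\in\pi}d_\lambda(T)\ge r$. Hence $m(S)=r$, and for all
nonempty $T\subseteq S$,
\begin{equation}
m(S\setminus T)=r-m(T)\ge d_\lambda(T).\label{cut}
\end{equation}

Now let $H$ consist of the blocks $G_jC_j$, $j\in S$, where $G_j$ is a
complex matrix with $m_j$ rows. Fix $i\in S$. If row $k$ of $H$ lies in block
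$j$, let $\mathcal{R}_k$ be the span of the restrictions of the rows of $C_j$
to $\mathcal{E}_\lambda(i)$. Given $J\subseteq\{1,\ldots,r\}$, let $T$
consist of $i$ and all nodes whose blocks meet $J$. Then
\[
\dim\sum_{k\in J}\mathcal{R}_k=d_\lambda(i)-d_\lambda(T),\qquad
r-|J|\ge m(S\setminus T).
\]
By (\ref{cut}), the minimum (\ref{rado}) is at least $d_\lambda(i)$. So $H$
is injective on $\mathcal{E}_\lambda(i)$ for some choice of the $G_j$. This
is the nonvanishing of a minor, so one real choice works for all $i\in S$.

For this choice, suppose $v_i\in\mathcal{E}_\lambda(i)$ and $Hv_i=z$ for all
$i\in S$. The $j$th block of $z$ equals $G_jC_jv_j=0$. Thus $z=0$, and
$v_i=0$ by injectivity. So $H$ separates $(S,\lambda)$.

Finally, separation means that a certain matrix whose entries are linear in
$H$ has full column rank. Since this holds for one
$H\in\mathbf{R}^{r\times n}$, it holds for almost every $H$.
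\hfill$\Box$

\emph{Proof of Theorem~\ref{T3}: }
For $\lambda\in\Lambda$, the equations $\bar Av=\lambda v$, $\bar Cv=0$ mean
that $v_i\in\mathcal{E}_\lambda(i)$ for all $i$. Since $\mathbf{G}$ has a
spanning tree, $\bar Hv=0$ means that all $Hv_i$ coincide. By the Hautus
test, detectability is therefore equivalent to $H$ separating
$(\mathbf{V},\lambda)$ for every $\lambda\in\Lambda$. As $\Lambda$ is finite,
the result follows from Lemma~\ref{sep}.
\hfill$\Box$

Separation does not involve the edges. Hence a single matrix with
$\rho(\mathbf{V})$ rows ensures detectability for every graph on $\mathbf{V}$
that has a spanning tree.

\subsection{Identical matrices over general graphs}

Detectability does not by itself provide gains which can be implemented at
the nodes~\cite[Remark~2]{U14}. To obtain such gains, the partition bound
must be imposed on each source. Define
\[
r_*=\max\big\{d,\ \max\{\rho(S): S\text{ is a source}\}\big\}.
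\]
The plant is \emph{neutrally stable} if $e^{At}$ is bounded for $t\ge0$.

\begin{theorem}\label{T4}
Let $\mathbf{G}$ be any digraph for which (\ref{joint}) holds. Some common
matrix $H\in\mathbf{R}^{r\times n}$ admits dynamic gains if and only if
$r\ge r_*$. In that case, almost every $H\in\mathbf{R}^{r\times n}$ admits
dynamic gains, and admits constant gains if the plant is neutrally stable.
\end{theorem}

\emph{Proof: }
If $H$ admits dynamic gains, then by Lemma~\ref{nec} we have $r\ge d$, and $H$
separates $(S,\lambda)$ for all sources $S$ and all $\lambda\in\Lambda$.
Lemma~\ref{sep} gives $r\ge r_*$.

Conversely, let $r\ge r_*$. Almost every $H$ separates all these pairs and is
injective on all the spaces $\mathcal{E}_\lambda(i)$. Fix such an $H$, and
write $Hv=(Hv_i)_{i\in S}$. By (\ref{Q}), for every component $S$ and every
$\lambda\in\Lambda$,
\begin{equation}
v\in\prod_{i\in S}\mathcal{E}_\lambda(i),\ \ Q_S(Hv)=0
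\quad\Longrightarrow\quad v=0.\label{star}
\end{equation}

By the Wang--Davison theorem~\cite{WD}, stabilizing local compensators exist
if and only if no $\lambda$ with $\re\lambda\ge0$ is an eigenvalue of
(\ref{error}) for all choices of constant $L_i$, $K_i$. For
$\lambda\notin\Lambda$, zero gains suffice.

Let $\lambda\in\Lambda$. Let the columns of $U_i$ be a basis of
$\mathcal{E}_\lambda(i)$, and let the columns of $J_i$ be a basis of a
complement of $(A-\lambda I)\mathcal{C}_i$ in $\mathcal{C}_i$. Both matrices
have $d_\lambda(i)$ columns. Take $L_i$ as in Lemma~\ref{red}, and
$K_i=J_i(HU_i)^*$. If $\mathcal{A}_Sv=\lambda v$, then
\[
(A-\lambda I)v_i=J_i(HU_i)^*H(\mathcal{L}_Sv)_i,\qquad i\in S.
\]
The two sides lie in complementary subspaces, so both vanish. Thus
$v_i\in\Ran U_i$ and $(Hv_i)^*H(\mathcal{L}_Sv)_i=0$. It follows that
$Q_S(Hv)=0$, and $v=0$ by (\ref{star}). By Lemma~\ref{red}, the
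characteristic polynomial of (\ref{error}) does not vanish at $\lambda$ for
these complex $K_i$. Its value at $\lambda$ is a polynomial in the entries of
the $K_i$, so it is also nonzero for some real $K_i$. Hence $H$ admits
dynamic gains.

For a neutrally stable plant we use adjoint gains, as is customary in
synchronization problems~\cite{Tuna}. Each $\mathcal{C}_i$ has an inner
product in which $A|_{\mathcal{C}_i}$ is skew-adjoint. Let
$K_i:\mathbf{R}^r\to\mathcal{C}_i$ be the adjoint of $H|_{\mathcal{C}_i}$.
Suppose $\mathcal{A}_Sv=\mu v$ with $v\ne0$ and $\re\mu\ge0$. Then
\[
(\re\mu)\sum_{i\in S}w_i\langle v_i,v_i\rangle=-Q_S(Hv),
\]
so $Q_S(Hv)=0$. By (\ref{Q}), $H(\mathcal{L}_Sv)_i=0$, and hence
$Av_i=\mu v_i$, for all $i\in S$. Thus $\mu\in\Lambda$ and
$v_i\in\mathcal{E}_\mu(i)$, contradicting (\ref{star}). Lemma~\ref{red}
completes the proof.
\hfill$\Box$

Comparing Theorems~\ref{T1} and~\ref{T4} gives the cost of a common matrix.

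\begin{corollary}\label{two}
Suppose (\ref{joint}) holds, and number the nodes so that
$d_1\ge d_2\ge\cdots\ge d_N$. Then
\[
d\le r_*\le d_1+d_2\le2d.
\]
Also, $r_*\le\max_{\lambda\in\Lambda}\dim\Ker(A-\lambda I)$. For each
$d\ge1$, every integer from $d$ to $2d$ occurs as $r_*$.
\end{corollary}

\emph{Proof: }
We have $d_\lambda(T)\le d_i$ for $i\in T$, and at most one set of a
partition contains node~1. So the numerator in (\ref{rho}) is at most
$d_1+(|\pi|-1)d_2$, which gives $\rho(S)\le d_1+d_2$. Next, a matrix which is
injective on $\Ker(A-\lambda I)$ separates $(S,\lambda)$ whenever
$d_\lambda(S)=0$. With Lemma~\ref{sep}, this gives the second bound. Finally,
take two mutually connected nodes, $A=0$, and complementary subspaces
$\mathcal{C}_1$, $\mathcal{C}_2$ of dimensions $d$ and $d_2\le d$. Then
$r_*=d+d_2$.
\hfill$\Box$

One might hope to avoid this cost by using a few different matrices. In
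general this fails, since even one repetition can double the rank.

\begin{proposition}\label{ring}
Let $\mathbf{G}$ be the directed ring in which node $l$ receives from node
$l-1$ (mod $N$). For every $m\ge1$ there are a plant and sensors, satisfying
(\ref{joint}) and $d_1=\cdots=d_N=m$, with the following property. If
$H_1,\ldots,H_N$ admit dynamic gains and $H_i=H_j$ for some $i\ne j$, then
$\rank H_i\ge2m$.
\end{proposition}

\emph{Proof: }
Let $A$ be block diagonal, with a block $\lambda_{ij}I_{2m}$ for every pair
$i<j$, where the $\lambda_{ij}>0$ are distinct. In this block, let nodes
$i,\ldots,j-1$ measure the last $m$ coordinates, and let the other nodes
measure the first $m$. Then (\ref{joint}) holds, and $d_l=m$ for all $l$.

Suppose $H_i=H_j$, $i<j$, has rank less than $2m$. Then it annihilates a
nonzero vector $(a,-b)$ of this block. Put $v_l=(a,0)$ for $i\le l<j$, and
$v_l=(0,b)$ otherwise. Then $v_l\in\mathcal{E}_{\lambda_{ij}}(l)$. Moreover,
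$(\mathcal{L}v)_l$ equals $\pm(a,-b)$ for $l=i,j$ and vanishes for the other
$l$. This contradicts Lemma~\ref{nec}(i).
\hfill$\Box$

\section{Examples}\label{example}

In the SLAM network of Section~\ref{SLAM}, $d_1=d_2=2$ and $r_*=4$. The plant
is neutrally stable, so both numbers are attained with constant gains. To
illustrate Corollary~\ref{near}, perturb the inadmissible matrix $[I~I~0]$ to
\[
H_1=[\,I~~(1+\gamma^{-1})I~~0\,],\qquad H_2=[\,(1+\gamma^{-1})I~~I~~0\,],
\]
and take $K_1=\gamma[0~I~0]'$, $K_2=\gamma[I~0~0]'$ with $\gamma>0$. For
$e_1=(0,a,0)$ and $e_2=(b,0,0)$, the reduced dynamics of Lemma~\ref{red} are
\[
\dot a=-a-\gamma(a-b),\qquad \dot b=-b-\gamma(b-a).
\]
The eigenvalues are $-1$ and $-1-2\gamma$, however close $H_1$ and $H_2$ are
to each other.

Next, let the plant consist of $q\ge2$ copies of a system of order $n_0$.
Suppose all its eigenvalues have nonnegative real parts, and their largest
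geometric multiplicity within one copy is $m$. Divide the nodes of a strongly
connected graph into $q$ nonempty teams. Let each node of team $t$ measure
the states of all copies except the $t$th. Then $d_i=m$, and $d_\lambda(T)=0$
if $T$ meets two teams. A partition containing such a set contributes at most
$m$ to (\ref{rho}). Any other partition has at least $q$ sets, so the
partition into teams is extremal:
\[
r_*=\left\lceil\frac{qm}{q-1}\right\rceil .
\]
For three teams of two nodes and $m=4$, this gives $r_*=6$. The partition
into single nodes gives only $5$, and partitions into two sets give at most
$4$. For $m=1$, one signal per link suffices with node-dependent matrices,
and two are needed with a common matrix. In comparison,
$\dim\mathcal{C}_i=n_0$, and every stabilizing centralized observer gain has
rank at least $q$.

Finally, the plant of the six-node ring in~\cite[Sec.~IV]{U13} has six
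distinct eigenvalues, so $d=1$. Detectability is established there with two
transmitted coordinates. By Theorem~\ref{T1} and Remark~\ref{rate}, one
linear combination of the coordinates per link gives convergence at any
prescribed rate, with constant gains.

\section{Conclusions}\label{Concl}

For continuous-time consensus-based observers on a fixed digraph whose source
components detect the plant, we have found the least ranks of the
interconnection matrices. Node-dependent matrices need only meet a local
bound, and constant gains attain it. A common matrix must also meet a
partition bound, which can double the rank. For common matrices of minimal
rank we have constructed dynamic gains in general, and constant gains only
for neutrally stable plants. The design in Theorem~\ref{T2} uses knowledge of
the whole network and large gains, and we have not analysed its sensitivity
to noise.

\end{document}
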